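\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\tr}{trace}

\title{The distance from a random matrix polynomial\\ to the polynomials of fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

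\begin{abstract}
We determine, up to a logarithmic factor, the error of the best fixed-rank approximation of a complex Gaussian matrix polynomial of fixed degree. For size $m\times n$ with $m\ge n$ and any target rank $r<n$, the error is of order $\sqrt{(m-r)(n-r)}$ up to a factor $\log n$. The logarithm disappears when $m-r\ge(n-r)\log^2n$. In particular, the distance to singularity of a random $n\times n$ pencil lies between $1/4$ and $C\log n$, while the classical lower and upper bounds have orders $n^{-1/2}$ and $n^{1/2}$. The upper bound is attained by a polynomial-time algorithm, which is therefore within a factor $O(\log n)$ of the global minimum on random data. We also determine, up to constants, the distance to each generic family whose right minimal indices have sum $O(n/\log^2n)$.
\end{abstract}

\section{Introduction}

For constant matrices we know both how to compute a best low-rank approximation and how large its error typically is. The first comes from the singular value decomposition (SVD), and the second from random matrix theory. The situation is very different for a matrix polynomial
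\[
P(\lambda)=\sum_{i=0}^dP_i\lambda^i,\qquad P_i\in\C^{m\times n},\qquad \|P\|_F^2=\sum_{i=0}^d\|P_i\|_F^2 .
\]
Here rank means normal rank, i.e., rank over $\C(\lambda)$, and the quantity of interest is
\begin{equation}\label{eq:problem}
\delta_r(P)=\min\{\|P-S\|_F:\ \deg S\le d,\ \nrank S\le r\}.
\end{equation}
For $m=n$ and $r=n-1$ this is the distance to singularity.

Das, Dmytryshyn, Dopico, and Gulliksson \cite{DDDG26} split \eqref{eq:problem} into $rd+1$ problems, one for each generic family $\cC_a$ of polynomials of rank at most $r$, and treat each of them by alternating least squares. They compare their method with its competitors on random matrix polynomials. Such comparisons rank the methods against each other, but leave three questions open. How large is the true minimum? On which families is it attained? Can an efficient method be guaranteed to come near it?

The purpose of this paper is to answer these questions for complex Gaussian coefficients. We prove that, for $m\ge n>r\ge1$ and with high probability,
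\begin{equation}\label{eq:intro}
\tfrac14\sqrt{d(m-r)(n-r)}\ \le\ \delta_r(P)\ \le\ C_d\sqrt{(m-r)(n-r)+(n-r)^2\log^2n}.
\end{equation}
Thus a random square matrix polynomial of fixed degree, whose norm is of order $n$, is at distance $O(\log n)$ from a singular one.

The proof works family by family. The lower bound comes from an estimate of the degree of the variety $\overline{\cC_a}$. The upper bound comes from an algorithm that builds approximate polynomial null vectors from the small singular vectors of $P$ at many points of the Riemann sphere. Its output is a valid starting point for the method of \cite{DDDG26}, so it also gives an initialization with a guarantee, which that paper lists as a direction for future work.

The paper is organized as follows. Section~\ref{sec:sota} reviews earlier work. Section~\ref{sec:results} contains the background and the precise results. The lower bound is proved in Section~\ref{sec:lower}. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:concl} discusses what remains open.

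\section{State of the art}\label{sec:sota}

{\bf The case of matrices, $d=0$.}
The distance to singularity is the smallest singular value. For an $n\times n$ Gaussian matrix it has order $n^{-1/2}$ \cite{Ed88}, and the $j$th smallest singular value has order $jn^{-1/2}$ \cite{Sz91}. For rectangular matrices the order is $\sqrt m-\sqrt{n-1}$ \cite{RV09}. Demmel \cite{De88} initiated the use of volumes of tubes to bound the probability of being near an algebraic set of ill-posed problems; see also \cite{BP07,BCL06}. Our lower bound belongs to this line of work.

{\bf The case of matrix pencils, $d=1$.}
Byers, He, and Mehrmann \cite{BHM98} posed the problem and gave computable bounds. These include the smallest singular value of $P$ at a point, from below, and the distance to pencils with a constant null vector, from above. For Gaussian pencils these two have orders $n^{-1/2}$ and $n^{1/2}$. Local optimization methods were developed in \cite{GLM17,DNN24}. The probabilistic analyses in \cite{LN20,KP24} concern a different question, the conditioning of the eigenvalues of a given singular problem.

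{\bf The case of matrix polynomials, $d\ge1$.}
Algorithms appear in \cite{GHL20,DB23,GG25,GNNP25,DDDG26}; see \cite{NP26} for a survey. Several of them fix a polynomial null vector and eliminate the perturbation by least squares, as we do in Lemma~\ref{lem:ls}. The geometry of the feasible set was described in \cite{DD17,DDV25}. We know of no earlier determination of the size of $\delta_r(P)$ for random $P$ with $d\geq 1$, and of no comparable guarantee for an algorithm.

\section{Distance to low-rank matrix polynomials}\label{sec:results}

\subsection{Preliminary information}

Since transposition preserves \eqref{eq:problem}, we assume throughout that $m\ge n>r\ge1$ and $d\ge1$. We put
\[
p=m-r,\qquad q=n-r,\qquad h=m-n=p-q .
\]
A standard Gaussian variable has density $\pi^{-1}\ee^{-|z|^2}$ on $\C$. A vector, matrix, or matrix polynomial of grade $d$ is \emph{Gaussian} if all its scalar coefficients are independent standard Gaussians. The letters $c,C$ denote positive constants that depend only on $d$. The spectral norm is $\|\cdot\|$, and singular values are listed in \emph{increasing} order, $s_1\le s_2\le\cdots$.

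\begin{definition}[\cite{DDV25}, {\cite[Definition 2]{DDDG26}}]
For $0\le a\le rd$, let $d_1\ge\dots\ge d_r$ be integers with sum $a$ that differ by at most one. The set $\cC_a$ consists of the products $LR$, where $L\in\C[\lambda]^{m\times r}$, $R\in\C[\lambda]^{r\times n}$, the $i$th row of $R$ has degree at most $d_i$, and the $i$th column of $L$ has degree at most $d-d_i$.
\end{definition}

For a given $a$ we write $N=\lfloor a/q\rfloor$, and let $N_1,\dots,N_q\in\{N,N+1\}$ have sum $a$. We also define
\begin{equation}\label{eq:nuell}
\nu_a=ha+q(dm+p),\qquad \ell_a=m\bigl(a+q(d+1)\bigr).
\end{equation}
The closure $\overline{\cC_a}$ is an irreducible variety, since $\cC_a$ is a polynomial image of a vector space.

\begin{theorem}[{\cite[Theorems 3.2 and 4.1]{DD17}, \cite[Section 4]{DDV25}}]\label{thm:known}
The set of $m\times n$ polynomials of grade $d$ and normal rank at most $r$ is the union of $\overline{\cC_0},\dots,\overline{\cC_{rd}}$, and none of these sets contains another. The variety $\overline{\cC_a}$ has codimension $\nu_a$. Its generic element has normal rank $r$ and right minimal indices $N_1,\dots,N_q$.
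\end{theorem}

Hence $\delta_r(P)=\min_a\delta_{r,a}(P)$, where $\delta_{r,a}(P)=\dist(P,\cC_a)$. Note that $\ell_a$ is the number of scalar equations in $SV=0$ when the $q$ columns of $V$ have grades $N_1,\dots,N_q$.

\subsection{Formulation of the results}

The first two theorems say that $\delta_{r,a}(P)$ has order $\nu_a/\sqrt{\ell_a}$.

\begin{theorem}\label{thm:lower}
Let $P$ be the sum of a Gaussian polynomial and an arbitrary fixed polynomial of grade $d$. For all $0\le a\le rd$ and $\varepsilon>0$,
\[
\PP\Bigl\{\delta_{r,a}(P)\le\varepsilon\,\frac{\nu_a}{\sqrt{\ell_a}}\Bigr\}\le(\ee\varepsilon)^{2\nu_a}.
\]
Moreover, $\nu_a^2/\ell_a\ge dpq$ for every $a$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There are $\kappa\in(0,1/5]$ and $C$, depending only on $d$, with the following property. Let $0\le a\le\min\{r,\kappa n/\log^2n\}$ and let $P$ be Gaussian. With probability at least $1-n^{-10}$, the polynomial $P$ is such that each run of Algorithm~\ref{alg:main} returns, with probability at least $1/2$, a polynomial $S\in\cC_a$ with
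\[
\|P-S\|_F\le C\,\frac{\nu_a}{\sqrt{\ell_a}} .
\]
\end{theorem}

They imply our main result.

\begin{theorem}\label{thm:main}
Let $P$ be Gaussian. With probability at least $1-Cn^{-10}$,
\[
\tfrac14\sqrt{dpq}\le\delta_r(P)\le C\sqrt{q\,(p+q\log^2n)} ,
\]
and each run of Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:choice}
a=qN,\qquad N=\Bigl\lfloor\min\Bigl\{\frac np,\ \frac{\kappa n}{q\log^2n}\Bigr\}\Bigr\rfloor
\end{equation}
attains the upper bound with probability at least $1/2$. Its error is then at most $C\log n$ times the global minimum, and at most $C$ times the global minimum if $p\ge q\log^2n$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\varepsilon=1/4$ to every $a$. Since $(\ee/4)^2<1/2$ and $\nu_a\ge dm$, the total failure probability is at most $(rd+1)2^{-dm}\le Cn^{-10}$.

The value \eqref{eq:choice} is allowed in Theorem~\ref{thm:upper}: if $N\ge1$, then $q\le a\le n/2$, so $a\le r$. From $hN\le pN\le m$ we get $\nu_a\le(d+2)qm$. Also $\ell_a\ge mq(N+1)$. Thus $\nu_a^2/\ell_a\le Cqm/(N+1)$. If $m\le2n$, this is at most $Cq(p+q\log^2n)$ by the choice of $N$. If $m>2n$, it is at most $Cpq$, because $p>m/2$. The last assertion follows by dividing the two bounds and using $q\le p$.
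\end{proof}

\begin{example}[Square pencils]
Let $d=1$, $m=n$, and $r=n-1$. Then $\nu_a=n+1$ and $\ell_a=n(a+2)$. With high probability, the distance to the singular pencils with right minimal index $a$ has order
\[
\sqrt{n/(a+2)}\qquad\text{for all }a\le\kappa n/\log^2n,
\]
and the distance to singularity lies in $[1/4,\,C\log n]$. Theorem~\ref{thm:lower} holds for all $a$, so an optimal family must have $a+2\ge cn/\log^2n$. By transposition, the same holds for the left minimal index $n-1-a$. Methods restricted to null vectors of bounded degree therefore miss the minimum by a factor of at least $c\sqrt n/\log n$.
\end{example}

\begin{example}[Rectangular polynomials]
Let $r=n-1$ and $m-n\ge\log^2n$. The distance to rank deficiency has order $\sqrt{m-n}$. For matrices the order is $\sqrt m-\sqrt n$, which is much smaller when $m-n\ll n$. Since $\nu_a^2/\ell_a$ has order $h^2(a+1)/m+m/(a+1)$, an optimal family has $a+1$ of order $m/(m-n)$.
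\end{example}

\section{The lower bound}\label{sec:lower}

We need a tube estimate that does not depend on the ambient dimension. It rests on two classical consequences of the monotonicity formula; see \cite{Ch89} and \cite[Section 17]{Si83}. Let $X\subset\C^D$ be an irreducible variety of dimension $t$, and integrate with respect to $2t$-dimensional volume. For every ball $B(y,\rho)$ and every entire function $f$,
\begin{equation}\label{eq:lelong}
\int_{X\cap B(y,\rho)}1\le\deg X\cdot\frac{\pi^t\rho^{2t}}{t!},\qquad
\int_{X\cap B(y,\rho)}|f|^2\ge|f(y)|^2\,\frac{\pi^t\rho^{2t}}{t!}\quad\text{if }y\in X .
\end{equation}

\begin{lemma}\label{lem:tube}
Let $X\subset\C^D$ be an irreducible variety of codimension $\nu\ge1$, and let $z=z_0+g$ with $z_0$ fixed and $g$ Gaussian. Then
\[
\PP\{\dist(z,X)\le\rho\}\le\deg X\cdot(\ee\rho^2/\nu)^\nu .
\]
In particular, if $\deg X\le\binom\ell\nu$, then $\PP\{\dist(z,X)\le\varepsilon\nu/\sqrt\ell\}\le(\ee\varepsilon)^{2\nu}$.
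\end{lemma}

\begin{proof}
Let $t=D-\nu$ and $\tau>0$. The function $\ee^{-\|x-y\|^2/\tau}$ is a positive mixture of indicators of balls centered at $y$. So \eqref{eq:lelong} gives
\begin{equation}\label{eq:gauss}
\int_X\ee^{-\|x-y\|^2/\tau}\le\deg X\,(\pi\tau)^t,\qquad
\int_X|f(x)|^2\ee^{-\|x-y\|^2/\tau}\ge|f(y)|^2(\pi\tau)^t\quad\text{if }y\in X.
\end{equation}
Let $y\in X$ be nearest to $z$, and take $f(x)=\exp((z-y)^*(x-y)/\tau)$. The second inequality becomes
\[
\int_X\ee^{-\|x-z\|^2/\tau}\ge(\pi\tau)^t\,\ee^{-\dist(z,X)^2/\tau}.
\]
Next, $\E\,\ee^{-\|x-z\|^2/\tau}=(\tau/(1+\tau))^D\ee^{-\|x-z_0\|^2/(1+\tau)}$. Taking expectations and using the first inequality in \eqref{eq:gauss}, with $1+\tau$ in place of $\tau$, we obtain
\[
\E\,\ee^{-\dist(z,X)^2/\tau}\le\deg X\,\Bigl(\frac\tau{1+\tau}\Bigr)^\nu\le\deg X\cdot\tau^\nu .
\]
Markov's inequality with $\tau=\rho^2/\nu$ proves the first claim. The second follows from $\binom\ell\nu\le(\ee\ell/\nu)^\nu$.
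\end{proof}

\begin{lemma}\label{lem:degree}
The degree of $\overline{\cC_a}$ is at most $\binom{\ell_a}{\nu_a}$.
\end{lemma}

\begin{proof}
A generic affine subspace $\Lambda$ of dimension $\nu_a$ meets $\overline{\cC_a}$ in $\deg\overline{\cC_a}$ points. By Theorem~\ref{thm:known}, each such point $S$ has rank $r$, has right minimal indices $N_1,\dots,N_q$, and lies in no other $\overline{\cC_{a'}}$.

Let $\mathcal V$ be the space of $n\times q$ polynomial matrices with columns of grades $N_1,\dots,N_q$. It has dimension $n(a+q)$. By the degree property of minimal bases \cite{Fo75}, the subspace $\{V\in\mathcal V:SV=0\}$ has dimension $\sum_{i,j}(N_i-N_j+1)=q^2$. Its generic element has normal rank $q$. Hence a generic affine subspace $\Gamma\subset\mathcal V$ of codimension $q^2$ contains, for each of our finitely many $S$, exactly one $V$ with $SV=0$, and this $V$ has normal rank $q$.

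The pair $(S,V)$ is an isolated solution of $SV=0$ in $\Lambda\times\Gamma$. Indeed, in a nearby solution $(S',V')$ the matrix $V'$ has normal rank $q$, so $\nrank S'\le r$. Being near $S$, the polynomial $S'$ then lies in $\overline{\cC_a}\cap\Lambda$. Thus $S'=S$ and $V'=V$.

The system consists of $\ell_a$ equations of bidegree at most $(1,1)$. Moreover, $\dim\Lambda=\nu_a$ and $\dim\Gamma=n(a+q)-q^2=\ell_a-\nu_a$. By the multihomogeneous B\'ezout theorem \cite{MS87}, it has at most $\binom{\ell_a}{\nu_a}$ isolated solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The probability bound follows from Lemmas~\ref{lem:tube} and~\ref{lem:degree}. For the last claim, put $u=a+q(d+1)$ and $U=dn+q$. Then $qd\le u\le U$, $\ell_a=mu$, and $\nu_a=hu+qU$. Therefore
\[
\frac{\nu_a^2}{\ell_a}\ge\frac{h^2u+qU(2h+q)}m\ge dq\,\frac{h^2+n(2h+q)}m\ge dq\,\frac{(h+n)(h+q)}m=dpq. \qedhere
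\]
\end{proof}

\section{Construction of the approximation}\label{sec:alg}

From now on $a\le r$. We look for a matrix $V=[v_1\cdots v_q]$, with $v_i$ of grade $N_i$, such that $PV$ is small and the coefficients of $V$ are far from linearly dependent. Both properties are needed to turn a small residual into a small perturbation of $P$.

\subsection{From approximate null vectors to a low-rank polynomial}

We identify polynomials of grade $L$ with forms of degree $L$ in $\zeta=(\zeta_0,\zeta_1)$. Their space $\cH_L$ carries the Bombieri norm $\|\cdot\|_B$, for which the monomials $\binom Lj^{1/2}\zeta_0^{L-j}\zeta_1^j$ are orthonormal. This norm is invariant under unitary changes of the variables, and $SU(2)$ acts irreducibly on $\cH_L$. For a matrix of forms, $\|\cdot\|_B^2$ is summed over the entries. This norm is only a tool: distances are always measured in $\|\cdot\|_F$.

Let $\bV\in\C^{n\times(a+q)}$ be the matrix whose columns are the vector coefficients of $v_1,\dots,v_q$ in these orthonormal bases.

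\begin{lemma}\label{lem:ls}
Suppose that $s_1(\bV)>0$, and let $S$ be the polynomial of grade $d$ nearest to $P$ subject to $SV=0$. Then $S\in\cC_a$ and
\[
\|P-S\|_F\le2^{d/2}\,\|PV\|_B/s_1(\bV).
\]
\end{lemma}

\begin{proof}
For some invertible constant matrix $T$, the matrix $T^{-1}V$ is the direct sum of the columns $(1,\lambda,\dots,\lambda^{N_i})^T$, followed by $r-a$ zero rows. Let $L_j$ be the $j\times(j+1)$ Kronecker block that annihilates $(1,\lambda,\dots,\lambda^j)^T$. Then
\[
R=(L_{N_1}\oplus\dots\oplus L_{N_q}\oplus I_{r-a})\,T^{-1}
\]
is a minimal basis of the left null space of $V$. It has $a$ rows of degree one and $r-a$ rows of degree zero. By \cite{Fo75}, a polynomial $S$ of grade $d$ satisfies $SV=0$ if and only if $S=LR$, where the corresponding columns of $L$ have degrees at most $d-1$ and $d$. Thus $S\in\cC_a$.

Let $M_l$ represent multiplication by $\zeta_0^{d-l}\zeta_1^l$ from $\bigoplus_i\cH_{N_i}$ to $\bigoplus_i\cH_{N_i+d}$, acting on row vectors. Let $\mathbf C$ be the block column with blocks $\bV M_0,\dots,\bV M_d$, and let $\mathbf P=[P_0\cdots P_d]$. Then $\mathbf{PC}$ is the coefficient matrix of $PV$, and $P-S$ has coefficients $\mathbf{PCC}^+$. The matrix $\sum_lM_l^*M_l$ is diagonal, with entries
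\[
\sum_{l=0}^d\binom{N_i}{t-l}\Big/\binom{N_i+d}{t}\ge2^{-d}
\]
by Vandermonde's identity. Hence $\mathbf C^*\mathbf C\succeq2^{-d}s_1(\bV)^2I$, which gives the bound.
\end{proof}

\subsection{Local solutions and their superposition}

Let $K\ge2$ be a constant depending only on $d$, to be fixed in Lemma~\ref{lem:local}. For $N\ge1$ put
\[
k=\lceil K(h+n/N)\rceil,\qquad k_j=(j+1)k .
\]
We call the parameters \emph{elementary} if $N=0$ or $k>n/4$. In that case any fixed $V$ with independent coefficients will do. Otherwise, let $J$ be the largest integer with $k_J\le n/2$. We then have
\begin{equation}\label{eq:params}
h\le k/2,\qquad m\le2n,\qquad n/k\le N/K,\qquad 1\le J\le N/2,\qquad k_J\ge n/4 .
\end{equation}

For a unit vector $w\in\C^2$ we use the unitary coordinates $\xi_w=\bar w_0\zeta_0+\bar w_1\zeta_1$ and $\tau_w=w_0\zeta_1-w_1\zeta_0$. Expand
\[
P(\zeta)=\sum_{l=0}^dP_l^w\,\xi_w^{d-l}\tau_w^l,\qquad\text{so that } P_0^w=P(w).
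\]
Let the columns of $Z_0^w\in\C^{n\times k}$ be orthonormal right singular vectors of $P(w)$ for its $k$ smallest singular values. Let $R_j^w$ be the pseudoinverse of the matrix obtained from $P(w)$ by setting its $k_j$ smallest singular values to zero. Define
\begin{equation}\label{eq:rec}
Z_j^w=-R_j^w\sum_{l=1}^dP_l^wZ_{j-l}^w,\qquad j=1,\dots,J,
\end{equation}
and $Z_j^w=0$ for $j<0$ and $j>J$. This is the power series recursion for a null vector near $w$, with a truncation that becomes stronger at each order. The growing truncation is what makes the series decay geometrically.

To combine the local solutions we use a quadrature rule. Let $\cW$ consist of the $(N+2)^2$ vectors $(\sqrt{1-t},\sqrt t\,\ee^{\mathrm i\varphi})$, where $t$ runs over the $N+2$ Gauss--Legendre nodes of $[0,1]$ and $\varphi$ over $N+2$ equally spaced angles. Let $\omega_w>0$ be the product weights, with sum one. This rule integrates exactly, over the unit sphere of $\C^2$, all forms of bidegree $(L,L)$ in $(w,\bar w)$ with $L\le N+1$. The forms $e_{L,j}^w=\binom Lj^{1/2}\xi_w^{L-j}\tau_w^j$, $0\le j\le L$, are an orthonormal basis of $\cH_L$ for each $w$. By Schur's lemma,
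\begin{equation}\label{eq:frame}
(L+1)\sum_{w\in\cW}\omega_w\,e_{L,j}^w(e_{L,j}^w)^*=I\qquad\text{for }0\le j\le L\le N+1 .
\end{equation}
With independent Gaussian vectors $g_{i,w}\in\C^k$, we set
\begin{equation}\label{eq:V}
v_i=\sum_{w\in\cW}\sqrt{\frac{(N_i+1)\omega_w}k}\ \sum_{j=0}^JZ_j^wg_{i,w}\,\xi_w^{N_i-j}\tau_w^j,\qquad i=1,\dots,q .
\end{equation}
Each term is concentrated near $w$. Adding localized terms to obtain a global section is an idea familiar from complex geometry, e.g., \cite{Do96}.

\begin{algorithm}[H]
\caption{Approximation in $\cC_a$ from pointwise singular vectors}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} polynomial $P$, rank $r$, index $a\le r$
\STATE If the parameters are elementary, take $\bV=[I_{a+q}\ \ 0]^T$ and go to line 5
\STATE For each $w\in\cW$, compute the SVD of $P(w)$ and the matrices $Z_j^w$ in \eqref{eq:rec}
\STATE Draw the vectors $g_{i,w}$ and form $V$ by \eqref{eq:V}
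\STATE \textbf{Return} the solution $S$ of the least squares problem $\min\{\|P-S\|_F:SV=0\}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm uses $(N+2)^2$ SVDs, one linear least squares problem, and polynomially many further arithmetic operations. By the proof of Lemma~\ref{lem:ls}, line 5 is a half-step of the alternating method of \cite{DDDG26}, with the factor $R$ fixed. That method does not increase the error, so it inherits the guarantee of Theorem~\ref{thm:main} when started from $S$.
\end{remark}

\section{Analysis of the algorithm}\label{sec:analysis}

In Sections~\ref{sec:local}--\ref{sec:cond}, $P$ is Gaussian, the parameters are not elementary, and $a\le\kappa n/\log^2n$. Then
\begin{equation}\label{eq:klarge}
k\ge n/N\ge\kappa^{-1}\log^2n .
\end{equation}
An event is \emph{very likely} if it fails with probability at most $Cn^C\ee^{-ck}$. An intersection of polynomially many very likely events is very likely. The constant $\kappa$ is chosen last, and no other constant in these sections depends on it.

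We use two standard facts about Gaussian matrices. The first follows from Chevet's inequality and Gaussian concentration \cite{Ve18}: if $B$ is fixed and $G$ is Gaussian with at most $t$ columns, then
\begin{equation}\label{eq:chevet}
\|BG\|\le C(\|B\|_F+\sqrt t\,\|B\|)\qquad\text{with probability at least }1-\ee^{-t}.
\end{equation}
The second is the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tr15}: if $T$ is a square matrix of order at most $n$ that depends linearly on a Gaussian vector, then
\begin{equation}\label{eq:nck}
\E\|T\|\le\sqrt{2\log(2n)}\,\max\{\|\E\,TT^*\|,\|\E\,T^*T\|\}^{1/2}.
\end{equation}

\subsection{Size and residual of the local solutions}\label{sec:local}

The next lemma is a version of Szarek's estimates \cite{Sz91}. We include a proof for complex rectangular matrices.

\begin{lemma}\label{lem:sv}
If $A$ is an $m\times n$ Gaussian matrix, then it is very likely that $cj/\sqrt n\le s_j(A)\le Cj/\sqrt n$ for all $k\le j\le n$.
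\end{lemma}

\begin{proof}
Let $A^{(j)}$ consist of the first $n-j+1$ columns of $A$. By interlacing, $s_i(A)\le s_i(A^{(j)})\le s_{i+j-1}(A)$. The rank-deficient matrices of the size of $A^{(j)}$ form an irreducible variety of codimension $h+j$ and degree $\binom m{h+j}$. By Lemma~\ref{lem:tube}, it is very likely that
\[
s_j(A)\ge s_1(A^{(j)})\ge c_0j/\sqrt n\quad\text{for all }j\ge k,\qquad c_0=1/6 .
\]

For the upper bound, let $L,M$ be large absolute integers and $j'=Lj$. If $j'>n/2$, use $\|A\|\le C\sqrt n$. Otherwise let $B=A^{(j')}$. The squared distance from a column of $B$ to the span of the others is the squared norm of a Gaussian vector of dimension $h+j'\le2j'$. It is very likely that all these squared distances are at most $4j'$. The sum of their reciprocals is $\tr(B^*B)^{-1}$, so $\sum_is_i(B)^{-2}\ge n/(8j')$.

Suppose that $s_j(A)>Mj'/\sqrt n$. We have $s_i(B)\ge c_0j'/\sqrt n$ for $i<j$, and $s_i(B)\ge\max\{Mj',c_0i\}/\sqrt n$ for $i\ge j$. Hence
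\[
\sum_is_i(B)^{-2}\le\frac n{j'}\Bigl(\frac1{c_0^2L}+\frac2{c_0M}\Bigr),
\]
a contradiction for large $L$ and $M$.
\end{proof}

The matrices $Z_j^w$ depend on all of $P$. To control this dependence we reveal $P$ one vector at a time, as in the Gaussian conditioning method of \cite{Bo14}.

Fix $w$. The map $(P_l)\mapsto(P_l^w)$ acts entrywise and has norm at most $2^{d/2}$, because it is unitary for the Bombieri norm. The entries of $P(w)$ are independent, with a common variance in $[2^{-d},1]$. By Gaussian regression,
\begin{equation}\label{eq:regress}
P_l^w=\beta_lP(w)+G_l,\qquad |\beta_l|\le C,\qquad l=1,\dots,d .
\end{equation}
Here $(G_1,\dots,G_d)$ is independent of $P(w)$. Its entries, viewed as vectors in $\C^d$, are independent identically distributed centered complex normal vectors with covariance at most $2^dI$.

Choose successively orthonormal vectors $u_1^w,\dots,u_{k_J}^w$ such that the span $\cK_j^w$ of the first $k_j$ of them contains the ranges of $Z_0^w,\dots,Z_j^w$. Use Gram--Schmidt, and complete by a fixed rule if necessary. Let $\cF_t^w$ be the $\sigma$-algebra generated by $P(w)$ and the vectors $G_lu_{t'}^w$ with $t'<t$ and $1\le l\le d$. By \eqref{eq:rec}, $Z_j^w$ uses the $G_l$ only on $\cK_{j-1}^w$. Hence $u_t^w$ is $\cF_t^w$-measurable. Unitary invariance and induction on $t$ now give the following property.
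\begin{itemize}
\item[$(*)$] Given $\cF_t^w$, the restriction of $(G_1,\dots,G_d)$ to the orthogonal complement of $u_1^w,\dots,u_{t-1}^w$ has the same law as its restriction to a fixed subspace of that dimension. In particular, each $G_l[u_1^w\cdots u_t^w]$ is a bounded multiple of a Gaussian matrix independent of $P(w)$.
\end{itemize}

Define the normalized coefficients and the residual coefficients by
\[
Y_j^w=\binom Nj^{-1/2}Z_j^w\quad(0\le j\le J),\qquad
\rho_j^w=\sum_{l=0}^dP_l^wZ_{j-l}^w\quad(0\le j\le J+d).
\]

\begin{lemma}\label{lem:local}
If $K$ is large enough, it is very likely that, for all $w\in\cW$,
\[
\|Y_j^w\|\le4^{-j}\quad(0\le j\le J),\qquad \sum_{j=0}^{J+d}\binom{N+d}j^{-1}\|\rho_j^w\|^2\le C\,\frac{k^2}n .
\]
\end{lemma}

\begin{proof}
We omit the superscript $w$ on $Z_j,Y_j,R_j,\rho_j,\cK_j$, and write $A=P(w)$. The constants in this proof do not depend on $K$. For $1\le j\le J$, the matrix $Q_j=I-AR_j$ is an orthogonal projector of rank $h+k_j\le2k_j$. By Lemma~\ref{lem:sv}, it is very likely that
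\[
\|R_j\|\le\frac{C\sqrt n}{k_j},\qquad\|R_j\|_F^2\le\frac{Cn}{k_j},\qquad\|Q_jA\|\le\frac{Ck_j}{\sqrt n}\le C\sqrt{k_j}.
\]
Also $\|R_jA\|\le1$. By \eqref{eq:regress}, $(*)$, and \eqref{eq:chevet}, it is therefore very likely that
\begin{equation}\label{eq:step}
\bigl\|R_jP_l^w|_{\cK_{j-1}}\bigr\|\le C\sqrt{n/k_j},\qquad
\bigl\|Q_jP_l^w|_{\cK_{j-1}}\bigr\|\le C\sqrt{k_j},\qquad\|P_l^w\|\le C\sqrt n
\end{equation}
for all $1\le j\le J$ and $1\le l\le d$.

Put $b_j=\prod_{i=1}^jC_1\sqrt{n/k_i}$ with $C_1\ge1$ large. This sequence increases, and \eqref{eq:rec} and \eqref{eq:step} give $\|Z_j\|\le b_j$ by induction. Since $J\le N/2$, we have $\binom Nj\ge(N/2)^j/j!$ for $j\le J$. Thus, by \eqref{eq:params},
\begin{equation}\label{eq:bj}
\binom Nj^{-1}b_j^2\le\Bigl(\frac{2C_1^2n}{kN}\Bigr)^j\le\Bigl(\frac{2C_1^2}K\Bigr)^j\le16^{-j}
\end{equation}
once $K\ge32C_1^2$. This proves the first claim.

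For the second, note that $\|\rho_0\|=s_k(A)\le Ck/\sqrt n$. For $1\le j\le J$ we have $\rho_j=Q_j\sum_{l\ge1}P_l^wZ_{j-l}$, so
\[
\|\rho_j\|\le C\sqrt{k_j}\,b_{j-1}\le Ck_jb_j/\sqrt n .
\]
For $J<j\le J+d$ we have $\|\rho_j\|\le C\sqrt n\,b_J\le Ck_Jb_J/\sqrt n$ and $\binom{N+d}j\ge\binom NJ$. By \eqref{eq:bj}, the sum in the lemma is at most $C(k^2/n)\sum_{j\ge0}(j+1)^216^{-j}$.
\end{proof}

\subsection{Near orthogonality of the local solutions}

For unit vectors $w,w'\in\C^2$, let $\theta(w,w')=1-|w^*w'|^2$ be their squared chordal distance.

\begin{lemma}\label{lem:overlap}
It is very likely that, for all $w\in\cW$,
\[
\sum_{w'\in\cW}\omega_{w'}\sum_{j=0}^J\|(Z_0^w)^*Y_j^{w'}\|_F^2\le C\,\frac{k^2\log n}n .
\]
\end{lemma}

\begin{proof}
Fix $w\ne w'$ and $t\le k_J$, and write $u=u_t^{w'}$ and $\theta=\theta(w,w')>0$. We first show that it is very likely that
\begin{equation}\label{eq:pair}
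\|(Z_0^w)^*u\|^2\le\frac{Ck}{n\theta}.
\end{equation}
By regression, $P(w)=\beta P(w')+\sigma G$, where $G$ is Gaussian and independent of $P(w')$. Here $\sigma G$ is a linear combination of the matrices $G_l$ in \eqref{eq:regress} for the point $w'$. The number $\sigma$ is the distance from the vector $(w_0^{d-i}w_1^i)_i$ to the line spanned by the corresponding vector for $w'$. Multiplying the $i$th coordinates by $\binom di^{1/2}$ turns both into unit vectors, with inner product of modulus $|w^*w'|^d$. Hence $\sigma^2\ge2^{-d}(1-|w^*w'|^{2d})\ge2^{-d}\theta$.

Let $B$ be the restriction of $P(w)$ to $u^\perp$. Let $Q$ be the orthogonal projector onto the left singular vectors of $B$ for its $k$ smallest singular values. By interlacing, $\|QB\|=s_k(B)\le s_{k+1}(P(w))$. By $(*)$, given $\cF_t^{w'}$ and $B$, the vector $P(w)u$ is a fixed vector plus $\sigma$ times a Gaussian vector. A shift does not increase the Gaussian measure of a centered ball, so it is very likely that $\|QP(w)u\|^2\ge\sigma^2k/2$.

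Choose a unit vector $x$ in the range of $Z_0^w$ with $|u^*x|=\|(Z_0^w)^*u\|$, and write $x=(u^*x)u+x'$. Applying $QP(w)$ gives
\[
\|(Z_0^w)^*u\|\,\|QP(w)u\|\le\|P(w)x\|+\|QBx'\|\le2s_{k+1}(P(w)).
\]
Together with Lemma~\ref{lem:sv}, this proves \eqref{eq:pair}.

The left side of \eqref{eq:pair} is also at most $1$, including when $w=w'$. Moreover, $n/k\le N$, and the range of $Y_j^{w'}$ lies in $\cK_j^{w'}$. By Lemma~\ref{lem:local},
\[
\|(Z_0^w)^*Y_j^{w'}\|_F^2\le16^{-j}k_j\cdot\frac{Ck}n\min\{N+1,\theta^{-1}\}.
\]
Summing a geometric series shows that $\min\{N+1,\theta^{-1}\}\le2\sum_{L=0}^N(1-\theta)^L$. Testing \eqref{eq:frame}, with $j=0$, against $e_{L,0}^w$ gives $\sum_{w'}\omega_{w'}(1-\theta(w,w'))^L=1/(L+1)$. Therefore
\[
\sum_{w'}\omega_{w'}\min\{N+1,\theta(w,w')^{-1}\}\le C\log n .
\]
Since $\sum_j16^{-j}k_j\le Ck$, the lemma follows.
\end{proof}

\subsection{Conditioning of the coefficient matrix}\label{sec:cond}

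We now fix $P$. Probabilities and expectations in this subsection refer only to the vector $g=(g_{i,w})$.

\begin{lemma}\label{lem:cond}
Suppose that the conclusions of Lemmas~\ref{lem:local} and~\ref{lem:overlap} hold. If $\kappa$ is small enough, then $s_1(\bV)^2\ge1/8$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $\phi_{i,w,j}^*$ be the row of coordinates of $\sqrt{(N_i+1)\omega_w}\,e_{N_i,j}^w$, placed in the $i$th block of $\C^{a+q}$. Then \eqref{eq:V} reads
\[
\bV=\sum_{j=0}^J\bV_j,\qquad\bV_j=k^{-1/2}\sum_{i,w}\gamma_{ij}\,Y_j^wg_{i,w}\,\phi_{i,w,j}^*,
\]
where $\gamma_{ij}^2=\binom Nj/\binom{N_i}j\le1$ and $\gamma_{i0}=1$. By \eqref{eq:frame}, $\sum_{i,w}\phi_{i,w,j}\phi_{i,w,j}^*=I$ for each $j$. Consequently, for every unit vector $f$ and every fixed matrix $M$,
\begin{equation}\label{eq:loc}
\E\|M\bV_jf\|^2\le\frac1k\max_w\|MY_j^w\|_F^2,\qquad\text{and}\qquad\|\bV\|_F\le\frac43k^{-1/2}\|g\| .
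\end{equation}
For fixed $i$ and $w$, the vectors $\phi_{i,w,j}$ are orthogonal and have squared norm at most $3N\omega_w$. Hence
\[
F:=\E\,\bV\bV^*\preceq\frac{3qN}k\sum_{w}\omega_{w}\sum_jY_j^{w}(Y_j^{w})^* .
\]
Lemma~\ref{lem:overlap} and $qN\le a$ now give
\begin{equation}\label{eq:F}
\frac1k\tr\bigl((Z_0^w)^*FZ_0^w\bigr)\le\frac{Ca\log n}n\le\frac{C\kappa}{\log n}\qquad\text{for all }w\in\cW.
\end{equation}

We have no good bound for $\|F\|$, so we discard its large eigenvalues. Let $\eta=\eta_0/\log n$, where $\eta_0$ is a small absolute constant. Let $\Pi$ be the spectral projector of $F$ for $[0,\eta]$, and put $W=\Pi\bV$. Then $\bV^*\bV\succeq W^*W$ and $\E\,WW^*\preceq\eta I$.

Since $I-\Pi\preceq F/\eta$, it follows from \eqref{eq:F} that $\|\Pi Z_0^w\|_F^2\ge3k/4$ for all $w$, if $\kappa$ is small compared with $\eta_0$. Thus $\E\|\Pi\bV_0f\|^2\ge3/4$ for unit vectors $f$. By \eqref{eq:loc}, $\E\|\Pi\bV_jf\|^2\le16^{-j}$ for every $j$. The triangle inequality in $L^2$ gives
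\[
\frac{\sqrt3}2-\frac13\le(\E\|Wf\|^2)^{1/2}\le\frac43,
\qquad\text{so}\qquad\frac14I\preceq\E\,W^*W\preceq2I .
\]

It remains to estimate $\Delta=\E\|W^*W-\E\,W^*W\|$. Let $\widetilde W$ be an independent copy of $W$. The pair $(W,\widetilde W)$ has the same law as $(W+\widetilde W,W-\widetilde W)/\sqrt2$. Therefore
\[
\Delta\le\E\|W^*W-\widetilde W^*\widetilde W\|=\E\|W^*\widetilde W+\widetilde W^*W\|\le2\,\E\|T\|,\qquad T=\widetilde W^*W=\widetilde W^*\bV .
\]
Condition on $\widetilde W$. By the bound on $\E\,WW^*$ and by \eqref{eq:loc},
\[
\|\E[TT^*\mid\widetilde W]\|^{1/2}\le\sqrt\eta\,\|\widetilde W\|,\qquad
\|\E[T^*T\mid\widetilde W]\|^{1/2}\le\sum_j\max_w\chi_{j,w},
\]
where $\chi_{j,w}=k^{-1/2}\|\widetilde W^*Y_j^w\|_F$. We have $\E\chi_{j,w}^2\le\eta\,16^{-j}$. By \eqref{eq:loc}, $\chi_{j,w}$ is a Lipschitz function of the Gaussian vector defining $\widetilde W$, with constant at most $2\cdot4^{-j}/k$. Gaussian concentration, $|\cW|\le4n^2$, and \eqref{eq:klarge} yield, for small $\kappa$,
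\[
\E\max_w\chi_{j,w}\le4^{-j}\Bigl(\sqrt\eta+\frac{C\sqrt{\log n}}k\Bigr)\le2\cdot4^{-j}\sqrt\eta .
\]
Finally, $\E\|\widetilde W\|\le\sqrt{2+\Delta}$. Inequality \eqref{eq:nck} thus gives
\[
\Delta\le2\sqrt{2\log(2n)}\,\sqrt\eta\,\bigl(\sqrt{2+\Delta}+3\bigr)\le4\sqrt{\eta_0}\,\bigl(\sqrt{2+\Delta}+3\bigr).
\]
As $\Delta$ is finite, a small enough $\eta_0$ forces $\Delta\le1/32$. By Markov's inequality, $W^*W\succeq I/8$ with probability at least $3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

From \eqref{eq:nuell} we have
\begin{equation}\label{eq:compare}
\nu_a\ge q(hN+m),\qquad\ell_a\le(d+2)\,mq(N+1).
\end{equation}

Suppose first that the parameters are elementary. Then $N\le C$ or $h\ge cm$, and in both cases \eqref{eq:compare} gives $\ell_a\le C\nu_a$. The matrix $V$ is deterministic, and $SV=0$ defines a linear subspace of codimension at most $\ell_a$. Since $\ell_a\ge n$, with probability at least $1-n^{-10}$ we have
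\[
\|P-S\|_F^2\le C\ell_a\le C\nu_a^2/\ell_a .
\]
Moreover, $S\in\cC_a$ by Lemma~\ref{lem:ls}.

Suppose now that they are not elementary. By \eqref{eq:klarge}, for small $\kappa$ the conclusions of Lemmas~\ref{lem:local} and~\ref{lem:overlap} hold with probability at least $1-n^{-10}$. Fix such a $P$. From \eqref{eq:V},
\[
Pv_i=\sum_{w\in\cW}\sqrt{\frac{(N_i+1)\omega_w}k}\ \sum_{j=0}^{J+d}\rho_j^wg_{i,w}\,\xi_w^{N_i+d-j}\tau_w^j .
\]
The $g_{i,w}$ are independent, the monomials in $\xi_w,\tau_w$ are orthogonal, and $\|\rho_j^w\|_F^2\le k\|\rho_j^w\|^2$. Hence Lemma~\ref{lem:local} gives
\[
\E\|PV\|_B^2\le\frac{CqNk^2}n\le\frac{Cq(hN+n)^2}{nN}\le C\,\frac{\nu_a^2}{\ell_a},
\]
where the last step uses \eqref{eq:compare} and $m\le2n$. By Markov's inequality and Lemma~\ref{lem:cond}, with probability at least $1/2$ we have both $\|PV\|_B^2\le4\,\E\|PV\|_B^2$ and $s_1(\bV)^2\ge1/8$. Lemma~\ref{lem:ls} completes the proof. \qed

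\section{Conclusions and future work}\label{sec:concl}

We have shown that the error of the best rank-$r$ approximation of a Gaussian matrix polynomial of fixed degree is $\sqrt{(m-r)(n-r)}$, up to a factor $\log n$, for every size and every rank. On such data, a single explicitly chosen family among the $rd+1$ generic ones contains an approximation within this factor of the optimum, and it can be found with SVDs and linear least squares.

We have not removed the logarithm in the nearly square case. It comes from the restriction $a\le\kappa n/\log^2n$, to which Lemma~\ref{lem:overlap} and inequality \eqref{eq:nck} each contribute one factor $\log n$. We expect the distance to singularity of a Gaussian pencil to stay bounded as $n\to\infty$, but do not prove it.

Other questions also remain. The constant in our upper bound grows exponentially with $d$, while the lower bound suggests growth like $\sqrt d$. The lower bound uses complex geometry in an essential way, so real data need a different argument. Finally, the constants in Algorithm~\ref{alg:main} were chosen for the proof, and its practical performance as an initialization has not been tested.

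{\footnotesize
\begin{thebibliography}{99}
\bibitem{BP07} C. Beltr\'an and L. M. Pardo. Estimates on the distribution of the condition number of singular matrices. \emph{Found. Comput. Math.} 7 (2007), 87--134.
\bibitem{Bo14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325 (2014), 333--366.
\bibitem{BCL06} P. B\"urgisser, F. Cucker, and M. Lotz. Smoothed analysis of complex conic condition numbers. \emph{J. Math. Pures Appl.} 86 (2006), 293--309.
\bibitem{BHM98} R. Byers, C. He, and V. Mehrmann. Where is the nearest non-regular pencil? \emph{Linear Algebra Appl.} 285 (1998), 81--105.
\bibitem{Ch89} E. M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{DB23} B. Das and S. Bora. Nearest rank deficient matrix polynomials. \emph{Linear Algebra Appl.} 674 (2023), 304--350.
\bibitem{DDDG26} S. Das, A. Dmytryshyn, F. M. Dopico, and M. Gulliksson. Generic factorizations and alternating direction method for fixed-rank approximation of matrix polynomials. arXiv:2611.04799, 2026.
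\bibitem{De88} J. W. Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.} 50 (1988), 449--480.
\bibitem{DD17} A. Dmytryshyn and F. M. Dopico. Generic complete eigenstructures for sets of matrix polynomials with bounded rank and degree. \emph{Linear Algebra Appl.} 535 (2017), 213--230. Theorem numbers as in arXiv:1612.04085.
\bibitem{DDV25} A. Dmytryshyn, F. M. Dopico, and P. Van Dooren. Minimal rank factorizations of polynomial matrices. \emph{Linear Algebra Appl.} 721 (2025), 736--774.
\bibitem{Do96} S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. \emph{J. Differential Geom.} 44 (1996), 666--705.
\bibitem{DNN24} F. M. Dopico, V. Noferini, and L. Nyman. A Riemannian optimization method to compute the nearest singular pencil. \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 2007--2038.
\bibitem{Ed88} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9 (1988), 543--560.
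\bibitem{Fo75} G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control} 13 (1975), 493--520.
\bibitem{GHL20} M. Giesbrecht, J. Haraldson, and G. Labahn. Computing lower rank approximations of matrix polynomials. \emph{J. Symbolic Comput.} 98 (2020), 225--245.
\bibitem{GG25} M. Gnazzo and N. Guglielmi. Approximating the closest structured singular matrix polynomial. \emph{Linear Multilinear Algebra} 73 (2025), 2222--2250.
\bibitem{GNNP25} M. Gnazzo, V. Noferini, L. Nyman, and F. Poloni. Riemann-Oracle: a general-purpose Riemannian optimizer to solve nearness problems in matrix theory. \emph{Found. Comput. Math.} (2025).
\bibitem{GLM17} N. Guglielmi, C. Lubich, and V. Mehrmann. On the nearest singular matrix pencil. \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 776--806.
\bibitem{KP24} D. Kressner and B. Plestenjak. Analysis of eigenvalue condition numbers for a class of randomized numerical methods for singular matrix pencils. arXiv:2305.13118.
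\bibitem{LN20} M. Lotz and V. Noferini. Wilkinson's bus: weak condition numbers, with an application to singular polynomial eigenproblems. \emph{Found. Comput. Math.} 20 (2020), 1439--1473.
\bibitem{MS87} A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math. Comput.} 24 (1987), 101--113.
\bibitem{NP26} V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.
\bibitem{RV09} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62 (2009), 1707--1739.
\bibitem{Si83} L. Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.
\bibitem{Sz91} S. J. Szarek. Condition numbers of random matrices. \emph{J. Complexity} 7 (1991), 131--149.
\bibitem{Tr15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.
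\bibitem{Ve18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
}

\end{document}
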